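# On the Finite-Sample Minimum Description Length Complexity of Multinomial Processing Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum description length (MDL) complexity of a multinomial processing tree (MPT) model is defined by the normalized maximum likelihood (NML), but is usually computed by the Fisher information approximation (FIA). That approximation is asymptotic, and in finite samples it can make a model appear simpler than its own submodels. This paper gives a formula that holds at every sample size. Consider any binary MPT model with $S$ parameters and at most $D$ parameter nodes per branch, and let $K$ be the Fisher information of the $N$ observations on the logit scale. We prove that the NML complexity equals $\sup\frac12\ln\det(\mathrm{Id}+K)$ up to an error of $O(S\ln 2D)+S\ln\ln 3N$. No identifiability or regularity is assumed, and the error does not depend on the number of categories or on the design. To the same accuracy, the NML complexity equals the largest FIA complexity among the submodels obtained by fixing parameters. Beyond this error, therefore, FIA fails only when it misorders nested models, and it fails by the size of the misordering. No formula based on the Fisher information can improve the order $S\ln D$. A Monte Carlo algorithm with a finite-sample guarantee is also given.

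## Introduction

A model that can fit many data patterns earns little credit for fitting the observed one, so model selection needs a measure of how much a model can fit. The MDL principle supplies one: the logarithm of the sum of the maximized likelihoods of all possible data sets (Shtarkov, 1987; Grünwald, 2007). This is the NML complexity. The sum is enormous, and it reveals little about why one model is more complex than another. It is therefore commonly replaced by Rissanen's (1996) FIA, which expresses complexity through the Fisher information.

MPT models describe categorical responses as the outcomes of sequences of latent events (Batchelder & Riefer, 1999). Wu, Myung and Batchelder (2010) studied how tree structure affects their complexity and gave an algorithm for computing FIA. They also reported an anomaly in a family of source monitoring models. With 1000 observations, of which fewer than 5% or more than 95% were new items, a four-parameter model received a larger FIA complexity than a five-parameter model containing it. NML cannot behave in this way. Navarro (2004) had found a similar crossover for retention models. Heck, Moshagen and Erdfelder (2014) proposed using FIA only above the sample size at which the crossovers among the candidate models end. This removes the visible symptom, but leaves two questions open. Is FIA accurate once the crossovers have ended? And what is the complexity before they end?

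Earlier work does not answer these questions. Refinements of Rissanen's theorem concern a fixed model as the sample grows (e.g., Takeuchi & Barron, 2024). Numerical evaluation of NML treats one model and design at a time (Kellen & Klauer, 2020). The closest finite-sample result is due to Mourtada (2023). For a Gaussian mean confined to a convex set, he showed that the complexity is governed by the largest intrinsic volume of the set rather than by its volume. Determinants of the form $\det(\mathrm{Id}+K)$ are familiar from regret bounds for Gaussian process methods (Seeger, Kakade & Foster, 2008), and Feder, Urbanke and Fogel (2025) use the Fisher eigenvalues to bound regret locally. Berezniuk, Figalli, Ghigliazza and Musaelian (2020) proposed, on heuristic grounds, averaging the square root of such a determinant over the parameter space. MPT models, however, are nonconvex and often unidentified. They can also fold onto themselves and give categories arbitrarily small probability.

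In this paper we answer both questions for the whole MPT class, up to an error of order $S\ln(2D\ln 3N)$. The class includes discrete Bayesian networks with hidden variables, so the results also determine the minimax regret of those models to this accuracy. The main device is to let the parameters take complex values. A mean value inequality going back to Lelong (1957) then bounds every maximized likelihood by an integral over one common region. We estimate that integral by counting solutions of polynomial equations, in the spirit of the Vitushkin–Yomdin theory of covering numbers (Yomdin & Comte, 2004).

We begin by defining the models and the complexity measures. We then prove the main formula, derive its consequences for FIA, and examine the sharpness of the error. Computation is discussed last. Five lemmas are proved in the Appendix.

## BMPT Models and MDL

*BMPT Models and Designs*

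It suffices to consider binary MPT (BMPT) models (Hu & Batchelder, 1994). Each nonterminal node of a binary tree carries either a fixed probability or one of the parameters $\theta_1,\dots,\theta_S\in[0,1]$. Each leaf carries a response category. Parameters and categories may be repeated.

**Definition 1** (design and depth). *A design consists of $N$ independent trials, each governed by a binary tree in the common parameter $\theta$. A design has depth at most $D$, where $D\ge1$, if no branch of any of its trees contains more than $D$ parameter nodes.*

The trials may use the same tree or different trees. The probability of category $j$ on trial $i$ is a sum over branches $b$,

$$p_{ij}(\theta)=\sum_b c_b\prod_{s=1}^S\theta_s^{a_{bs}}(1-\theta_s)^{a'_{bs}},\qquad c_b>0,\quad \sum_s(a_{bs}+a'_{bs})\le D. \tag{1}$$

The identity $\sum_jp_{ij}=1$ holds between polynomials, and hence also for complex $\theta$. A data set $x=(x_1,\dots,x_N)$ has probability $P_\theta(x)=\prod_ip_{ix_i}(\theta)$.

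A Bayesian network on $m$ variables with at most $r$ states each, any of which may be hidden, has this form with $D=m\lceil\log_2r\rceil$. Order-constrained models are covered through the reparameterizations of Knapp and Batchelder (2004) and Klauer, Singmann and Kellen (2015), including those that introduce redundant parameters.

*Measures of Complexity*

The NML complexity and the minimax expected redundancy are

$$C_{\rm NML}=\ln\sum_x\max_\theta P_\theta(x),\qquad R=\min_Q\max_\theta \mathrm{KL}(P_\theta\,\|\,Q).$$

Taking $Q(x)$ proportional to $\max_\theta P_\theta(x)$ shows that $0\le R\le C_{\rm NML}$.

For $\theta\in(0,1)^S$ put $t_s=\theta_s(1-\theta_s)$, $T=\mathrm{diag}(t_s)$ and $\eta_s=\ln\{\theta_s/(1-\theta_s)\}$. The Fisher information of the whole design, with respect to $\theta$ and to the logits $\eta$, is

$$I_N=\sum_{i,j}\frac{\nabla p_{ij}\nabla p_{ij}^\top}{p_{ij}},\qquad K=T\,I_N\,T.$$

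The FIA complexity is

$$C_{\rm FIA}=\ln\int\sqrt{\det(I_N/2\pi)}\,d\theta=\ln\int_{\mathbb R^S}\sqrt{\det(K/2\pi)}\,d\eta. \tag{2}$$

We use (2) as it stands for every model, allowing the value $-\infty$.

**Definition 2** (determinant complexity). *Let $g=\sqrt{\det(\mathrm{Id}+K)}$. The determinant complexity is $C_{\rm DET}=\sup_{\theta\in(0,1)^S}\ln g$.*

**Definition 3** (FIA envelope). *A restriction of a model is obtained by fixing the parameters outside a set $A\subseteq\{1,\dots,S\}$ at values in $(0,1)$. The envelope $C_{\rm ENV}$ is the supremum of $C_{\rm FIA}$ over all restrictions. These include the model itself, and the case $A=\emptyset$, which has complexity $0$.*

Two facts will be used repeatedly. The first is the expansion in principal minors,

$$g^2=\sum_A\det K_{AA}, \tag{3}$$

where the empty minor is 1. The second is a quantitative form of the bound behind Proposition 9 of Wu et al. (2010):

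$$K_{ss}\le NDt_s\le NDe^{-|\eta_s|}. \tag{4}$$

To see (4), suppose the branch taken on a trial were observed. The score for $\eta_s$ would be a sum of at most $D$ martingale differences, each of conditional variance $t_s$. The actual score is the conditional expectation of this sum given the category, so its variance is at most $Dt_s$.

Throughout, $c$ denotes an absolute constant whose value may change from one use to the next. We write $X\preceq Y$ when $X\le(2D)^{cS}Y$, and $X\asymp Y$ when both $X\preceq Y$ and $Y\preceq X$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $F'$ is the Jacobian matrix of a map $F$. The error term is

$$\mathcal E=cS\ln(2D)+S\ln\ln(3N).$$

## Theoretical Investigation of Finite-Sample Complexity

*A Formula for Every Sample Size*

The following proposition is the main result.

**Proposition 1.** *Consider any design with $S$ parameters, $N\ge1$ trials and depth at most $D$. Let $H=[-L,L]^S$, where $L=\ln(2ND)+2$. Then*

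$$C_{\rm DET}-cS\ln(2D)\;\le\;R\;\le\;C_{\rm NML}\;\le\;\ln\int_Hg\,d\eta+cS\ln(2D). \tag{5}$$

*In particular,*

$$-cS\ln(2D)\;\le\;C_{\rm NML}-C_{\rm DET}\;\le\;\mathcal E. \tag{6}$$

*Proof.* The volume of $H$ is $(2L)^S\preceq(\ln3N)^S$, so (6) follows from (5). We prove (5) in four steps.

*Step 1: local coordinates.* Fix a center $\tau\in(0,1)^S$. For $u\in\mathbb C^S$ define

$$\theta_s(u)=\tau_s+\frac{\tau_s(1-\tau_s)}{2D}\,u_s,\qquad F(u)=\left(\frac{p_{ij}(\theta(u))}{\sqrt{p_{ij}(\tau)}}\right)_{i,j}.$$

The map $F$ is polynomial of degree at most $D$, with real coefficients.

Let $u\in[-1,1]^S$ and $\theta=\theta(u)$. The ratios $\theta_s/\tau_s$ and $(1-\theta_s)/(1-\tau_s)$ are within $1/(2D)$ of 1. The coefficients in (1) are positive, so

$$\frac12\le\frac{p_{ij}(\theta)}{p_{ij}(\tau)}\le2,\qquad \frac14\le\frac{t_s(\theta)}{t_s(\tau)}\le\frac94,\qquad \frac2{9D}\le\frac{d\eta_s}{du_s}\le\frac2D. \tag{7}$$

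In the positive semidefinite order, $F'^\top F'$ therefore lies between $\frac12$ and $2$ times the matrix $(2D)^{-2}T(\tau)I_N(\theta)T(\tau)$. Taking principal minors and using (3), we obtain, for every $A$ and every $u\in[-1,1]^S$,

$$\det(F'^\top F')_{AA}\asymp\det K_{AA}(\theta(u)),\qquad \sqrt{\det(\mathrm{Id}+F'^\top F')}\asymp g(\theta(u)). \tag{8}$$

*Step 2: the lower bound.* Let $A$ be a set of $k\ge1$ indices with $\det K_{AA}(\tau)>0$, and set $u_s=0$ for $s\notin A$. Let $\Pi$ have $k$ orthonormal columns that span the same space as the columns of $F'(0)$ indexed by $A$. Define

$$Y_{ij}=\frac{\mathbf 1\{x_i=j\}}{\sqrt{p_{ij}(\tau)}},\qquad Z=\Pi^\top Y,\qquad m(u)=\Pi^\top F(u),\quad u\in[-1,1]^A.$$

Under $\theta(u)$ the vector $Y$ has mean $F(u)$. By independence of the trials and (7), its covariance matrix is at most $\mathrm{diag}\{p_{ij}(\theta(u))/p_{ij}(\tau)\}\le2\,\mathrm{Id}$. Hence $E|Z-m(u)|^2\le2k$.

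The polynomial $\det m'$ has degree at most $SD$. Applying (8) and then Lemmas 1, 2 and 3 in turn gives

$$\sqrt{\det K_{AA}(\tau)}\asymp|\det m'(0)|\preceq\int_{[-1,1]^A}|\det m'|\,du\preceq\mathrm{Vol}\,m([-1,1]^A)\preceq e^R.$$

The resulting inequality is trivial when $A$ is empty or the minor vanishes. By (3), $g(\tau)\preceq e^R$. Since $\tau$ was arbitrary, the first inequality in (5) follows.

*Step 3: the upper bound on a small box.* Put $\rho=1/(2D)$ and $U=[-\rho,\rho]^S$. For $a\in U$ and $z\in\mathbb C^S$ define

$$B(a)=\{z:|z-a|_\infty<\rho,\ |F(z)-F(a)|^2<S\},\qquad W(z)=\det\{\mathrm{Id}+F'(z)^*F'(z)\},$$

where $*$ is the conjugate transpose. Let $\mathcal T=\bigcup_{a\in U}B(a)$, and let $\lambda$ be Lebesgue measure on $\mathbb C^S$.

For each data set $x$, apply Lemma 4 to the polynomial $z\mapsto P_{\theta(z)}(x)$ at a point $a$ where it is largest on $U$. This gives

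$$\max_{a\in U}P_{\theta(a)}(x)\preceq\int_{\mathcal T}|P_{\theta(z)}(x)|\,W(z)\,d\lambda(z). \tag{9}$$

The region $\mathcal T$ does not depend on $x$, so we can sum under the integral. Take $z\in B(a)$, and write $w_{ij}=p_{ij}(\theta(z))$ and $q_{ij}=p_{ij}(\theta(a))$. Both sum to 1 over $j$. By the Cauchy–Schwarz inequality and (7),

$$\Big(\sum_j|w_{ij}|\Big)^2\le\sum_j\frac{|w_{ij}|^2}{q_{ij}}=1+\sum_j\frac{|w_{ij}-q_{ij}|^2}{q_{ij}}\le\exp\Big(2\sum_j\frac{|w_{ij}-q_{ij}|^2}{p_{ij}(\tau)}\Big).$$

Multiplying over trials yields

$$\sum_x|P_{\theta(z)}(x)|=\prod_i\sum_j|w_{ij}|\le e^{|F(z)-F(a)|^2}\le e^S. \tag{10}$$

Because $F(a)$ is real, every $z\in\mathcal T$ satisfies $|\mathrm{Im}\,F(z)|^2<S$, as well as $|z|_\infty<1/D$. Now (9), (10), Lemma 5 and (8) give

$$\sum_x\max_{a\in U}P_{\theta(a)}(x)\preceq\int_{\mathcal T}W\,d\lambda\preceq\int_{[-1,1]^S}\sqrt W\,du\preceq\int_{[-1,1]^S}g(\theta(u))\,du. \tag{11}$$

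*Step 4: covering the parameter space.* Let $\delta=1/(2ND)$, and move each $\theta_s$ to the nearest point of $[\delta,1-\delta]$. Each factor $\theta_s$ or $1-\theta_s$ in (1) keeps at least the fraction $1-\delta$ of its value. Each likelihood therefore keeps at least the fraction $(1-\delta)^{ND}\ge\frac12$. At the cost of a factor 2, we may thus maximize only over the cube $|\eta|_\infty\le\ln(2ND)$.

Take as centers $\tau$ the points of this cube whose logits are multiples of $1/(9D^2)$. By (7), the small boxes $\theta(U)$ cover the cube. Again by (7), the large boxes $\theta([-1,1]^S)$ lie in $H$ on the logit scale, and no point belongs to more than $(36D+1)^S$ of them. Summing (11) over the centers and changing variables from $u$ to $\eta$ gives $e^{C_{\rm NML}}\preceq\int_Hg\,d\eta$. $\square$

The proposition has a simple reading. If $K$ has eigenvalues $\kappa_1,\dots,\kappa_S$, then $\ln g=\frac12\sum_s\ln(1+\kappa_s)$. A direction that the design measures well costs about $\frac12\ln\kappa_s$, and a direction that it cannot measure costs nothing. FIA instead uses $\frac12\ln\kappa_s$ in every direction, and so rewards a model without limit for having poorly measured parameters.

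The proposition also shows that complexity is local. Up to $\mathcal E$, a single parameter value accounts for all of it, whatever folds and singularities the model has. Moreover, $C_{\rm NML}-R\le\mathcal E$, so worst-case and expected code lengths agree to the same accuracy.

*Nested Models and the Accuracy of FIA*

The least one could do to remove crossovers is to raise each model's FIA complexity to that of its most complex restriction. The next proposition shows that this is enough.

**Proposition 2.** *For every design, $|C_{\rm NML}-C_{\rm ENV}|\le\mathcal E$.*

*Proof.* By (6), it suffices to show that $-cS\ln(2D)\le C_{\rm ENV}-C_{\rm DET}\le\mathcal E$. Then $C_{\rm NML}$ and $C_{\rm ENV}$ lie in one interval, whose length is $\mathcal E$ with a larger $c$.

For the lower bound, fix $\tau$ and a set $A$ of size $k\ge1$, and use the coordinates of Step 1 with $u_s=0$ for $s\notin A$. Form the vector of $k\times k$ minors of the columns of $F'$ indexed by $A$. It is a polynomial of degree at most $SD$. By the Cauchy–Binet formula, its norm is $\sqrt{\det(F'^\top F')_{AA}}$. Lemma 1, (7) and (8) give

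$$\sqrt{\det K_{AA}(\tau)}\preceq\int_{\mathbb R^A}\sqrt{\det K_{AA}}\,d\eta_A\preceq e^{C_{\rm ENV}},$$

where the other parameters are held at their values in $\tau$. Since $C_{\rm ENV}\ge0$, equation (3) now gives $g(\tau)\preceq e^{C_{\rm ENV}}$.

For the upper bound, let $B=\{s\in A:|\eta_s|\le\ln(ND)\}$. The Hadamard–Fischer inequality gives $\det K_{AA}\le\det K_{BB}\prod_{s\in A\setminus B}K_{ss}$. By (3) and (4),

$$\sqrt{\det K_{AA}}\le e^{C_{\rm DET}}\prod_{s\in A}\min\{1,\sqrt{ND}\,e^{-|\eta_s|/2}\}.$$

The product integrates over $\mathbb R^A$ to $\{2\ln(ND)+4\}^k\preceq(\ln3N)^S$. $\square$

Thus FIA never overstates complexity by more than $\mathcal E$. The amount by which it understates complexity is, within $\mathcal E$, the size $C_{\rm ENV}-C_{\rm FIA}$ of its largest crossover.

Now let the trees be used in fixed proportions, so that $I_N=NI$. Let $V_k$ be the supremum of $\int\sqrt{\det I_{AA}}\,d\theta_A$ over the restrictions with $k$ free parameters, and put $V_0=1$. By (4) and Hadamard's inequality, $V_k\le(\pi\sqrt D)^k$. Proposition 2 becomes

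$$\Big|\,C_{\rm NML}(N)-\max_{0\le k\le S}\Big\{\frac k2\ln\frac N{2\pi}+\ln V_k\Big\}\Big|\le\mathcal E. \tag{12}$$

As a function of $\ln N$, the complexity therefore follows a convex broken line. When $V_S>0$, FIA is the last segment of that line, extended backward. This justifies a form of the rule proposed by Heck et al. (2014).

**Proposition 3.** *Suppose that $V_S>0$, and let*

$$N'=2\pi\max_{k<S}\,(V_k/V_S)^{2/(S-k)}.$$

*If $N\ge N'$, then $|C_{\rm NML}-C_{\rm FIA}|\le\mathcal E$. If $N<N'$, then $C_{\rm NML}-C_{\rm FIA}\ge\frac12\ln(N'/N)-\mathcal E$.*

*Proof.* For $N\ge N'$ the maximum in (12) is attained at $k=S$. For $N<N'$, take the index $k$ that defines $N'$. Its term exceeds $C_{\rm FIA}$ by $\frac{S-k}2\ln(N'/N)$. $\square$

For $N\ge N'$ the envelope equals FIA, so it is asymptotically exact whenever FIA is. The required sample size can be very large, however, even in a standard model with no fixed probabilities.

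**Proposition 4.** *Consider the model with $r$ latent classes in which each participant answers $S=2r-1$ binary items independently, with a success probability specific to the class. The number of successes is recorded. For all large $S$ and all $N\le e^{S/16}$,*

$$C_{\rm NML}-C_{\rm FIA}\ge S^2/32,$$

*whereas $C_{\rm DET}$ and $C_{\rm ENV}$ differ from $C_{\rm NML}$ by $O(S\ln S)$.*

*Proof.* The model has $S$ parameters and depth at most $2S$, so the last assertion follows from Propositions 1 and 2.

The category probabilities $(p_1,\dots,p_S)$ are a triangular linear transform of the first $S$ moments of the mixing distribution, with diagonal entries $\binom Sj$. The set of such moment vectors of distributions on $[0,1]$ has volume $\prod_{k\le S}\beta(k,k)$, where $\beta$ is the beta function (Karlin & Shapley, 1953). Here $\beta(k,k)\le4^{1-k}$. Also $\binom Sj\le e^{Sh(j/S)}$, where the binary entropy $h$ is concave, vanishes at 0 and 1, and has integral $\frac12$. Hence $\prod_j\binom Sj\le e^{S^2/2}$, and the set $\Lambda$ of attainable probability vectors has

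$$\mathrm{Vol}\,\Lambda\le2^{-S(S-1)}e^{S^2/2}.$$

The Fisher determinant of the full multinomial model is $\prod_{j=0}^Sp_j^{-1}$. Lemma 2 and Hölder's inequality give

$$V_S\le(2S)^S\int_\Lambda\prod_{j=0}^Sp_j^{-1/2}\,dp\le(2S)^S(\mathrm{Vol}\,\Lambda)^{1/3}\left\{\frac{\Gamma(1/4)^{S+1}}{\Gamma((S+1)/4)}\right\}^{2/3}.$$

Since $(\ln2-\frac12)/3>\frac1{16}$, we have $\ln V_S\le-S^2/16$ for large $S$. Thus $C_{\rm FIA}\le-S^2/32$ for $N\le e^{S/16}$, while $C_{\rm NML}\ge0$. $\square$

*Sharpness of the Error*

The first term of $\mathcal E$ reflects a limit on what the Fisher information can reveal. The second is needed for $C_{\rm DET}$, with almost exactly the stated coefficient.

**Proposition 5.**

*(a) Let $S$ and $D$ be multiples of 3. There are two designs with $S$ parameters, depth at most $D$, the same $N$ and the same Fisher information at every $\theta$, whose NML complexities differ by at least $\frac S6\ln D-cS$.*

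*(b) For each fixed $S\ge2$ there are designs of depth at most $S$, with $N\to\infty$, for which*

$$C_{\rm NML}-C_{\rm DET}\ge(S-1)\ln\ln N-O(1).$$

*Proof.* (a) Divide the parameters into triples, with one trial for each triple, and put $m=D/3$. In the first design, a trial reports one Bernoulli outcome for each of its three parameters. In the second, it reports $m$ outcomes for each parameter with probability $1/m$, and a blank otherwise. Both designs have $K=T$.

The maximized likelihoods of one trial sum to 8 in the first design. In a binomial model with $m$ observations, each count has maximized probability at least $(2m)^{-1/2}$. The sum for one trial of the second design is therefore at least $m^{-1}(m/2)^{3/2}=\sqrt{m/8}$. Complexities add over the $S/3$ trials, because their parameters are disjoint.

(b) Let $\varepsilon=n^{-1/2}$ and $v=\theta_1\cdots\theta_{S-1}$. Use $S$ two-category trees, with $n$ trials each and success probabilities

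$$q_s=\theta_s\quad(s<S),\qquad q_S=(v+\varepsilon\theta_S)/4.$$

The Jacobian matrix of $q$ is triangular, and $q_S(1-q_S)\ge v/8$. Hence

$$\det K=n^S\,\frac{\varepsilon^2t_S^2\prod_{s<S}t_s}{16\,q_S(1-q_S)}\le n^{S-1}.$$

The other principal minors are $O(n^{S-1})$ by (4), so $C_{\rm DET}\le\frac{S-1}2\ln n+O(1)$.

A binomial count $X$ with mean $\mu>0$ satisfies $E(\sqrt X-\sqrt\mu)^2\le\mathrm{Var}(X)/\mu\le1$, and the left side vanishes when $\mu=0$. Lemma 3 therefore applies to the map $\theta\mapsto(\sqrt{nq_s})_s$. If $v\ge\varepsilon$, varying $\theta_S$ moves the last coordinate through an interval of length at least $1/(5\sqrt v)$. Integrating over $\varepsilon^{1/(S-1)}\le\theta_s\le1$ for $s<S$ shows that the image has volume at least

$$\int\frac1{5\sqrt v}\prod_{s<S}\frac{\sqrt n\,d\theta_s}{2\sqrt{\theta_s}}=\frac{n^{(S-1)/2}}5\left(\frac{\ln n}{4(S-1)}\right)^{S-1}.$$

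Lemma 3 and $N=Sn$ complete the proof. $\square$

By (a), every formula computed from $S$, $N$, the depth bound and the Fisher information has a worst-case error of at least $\frac S{12}\ln D-cS$. Part (b) concerns $C_{\rm DET}$ only. We have not shown that the term in $\ln\ln N$ is unavoidable for every such formula.

## Computational Issues

*A Monte Carlo Algorithm*

For one tree with $J$ categories, the definition of $C_{\rm NML}$ involves on the order of $N^{J-1}$ likelihood maximizations. Evaluating $g$ needs only one Fisher information matrix, which is available from the formulas of Wu et al. (2010). Each evaluation gives a lower bound through (5). The function $g$ may have many local maxima, but random search has the following guarantee.

**Proposition 6.** *Let $0<\alpha<1$. Draw $M\ge(2D)^{cS}(\ln3N)^S\ln(1/\alpha)$ independent logit vectors uniformly from $H$, and let $\widehat C$ be the largest value of $\ln g$ among them. Then $|C_{\rm NML}-\widehat C|\le\mathcal E$ with probability at least $1-\alpha$.*

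*Proof.* Let $\mu$ be the mean of $g$ on $H$. By (5),

$$\sup g\preceq e^{C_{\rm NML}}\preceq(\ln3N)^S\mu. \tag{13}$$

One draw has $g\ge\mu/2$ with probability at least $\mu/(2\sup g)$. By (13), this is at least $(2D)^{-cS}(\ln3N)^{-S}$. With probability at least $1-\alpha$, some draw has this property. Then $\mu/2\le e^{\widehat C}\le\sup g$, and (13) gives the result. $\square$

The number of draws is exponential in $S$. It is only polylogarithmic in $N$, and it does not depend on the number of categories.

*Averaging Instead of Maximizing*

The algorithm of Wu et al. (2010) draws the $\theta_s$ independently from the $\mathrm{Beta}(\frac12,\frac12)$ distribution. It is tempting to keep these draws and simply add an identity matrix, which gives

$$C_{\rm AVG}=\ln E\sqrt{\det(\mathrm{Id}+T^{1/2}I_NT^{1/2})}.$$

Apart from a scalar normalization of the information matrix, this is the proposal of Berezniuk et al. (2020) in the angular coordinates $2\arcsin\sqrt{\theta_s}$. It can be wrong in its leading term.

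**Proposition 7.** *There are designs with $S=5$, $D=3$ and $N\to\infty$ for which $C_{\rm AVG}\le\frac12\ln N+O(1)$ and $C_{\rm NML}\ge\frac23\ln N-O(1)$.*

*Proof.* Let $\varepsilon=n^{-1/2}$ and $v=(\theta_1+\dots+\theta_4)/4$. Use two trees, with $n$ trials each and success probabilities $q_1=v/2$ and $q_2=(v^3+\varepsilon\theta_5)/4$. Then

$$T^{1/2}I_NT^{1/2}=n(b_1b_1^\top+b_2b_2^\top),\qquad b_l=\frac{T^{1/2}\nabla q_l}{\sqrt{q_l(1-q_l)}}.$$

Both vectors are bounded, by (4). Also, $b_2$ differs from a multiple of $b_1$ by a vector of length $O(\varepsilon v^{-3/2})$. The determinant in $C_{\rm AVG}$ is therefore $O(n+n^2\varepsilon^2v^{-3})=O(nv^{-3})$. The function $v^{-3/2}\le(\theta_1\cdots\theta_4)^{-3/8}$ has finite expectation, which proves the first bound.

At $\theta_1=\dots=\theta_4=\varepsilon^{1/3}$ and $\theta_5=\frac12$, the minor for $A=\{1,5\}$ has $\sqrt{\det K_{AA}}$ of exact order $n\varepsilon^{1/6}\varepsilon^{1/2}=n^{2/3}$. The second bound follows from (3) and (5). $\square$

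In this example the complexity is attained in a shrinking corner of the parameter space, which the beta draws almost never visit.

## Conclusions

The Fisher information determines the MDL complexity of every MPT model at every sample size, up to $O(S\ln2D)+S\ln\ln3N$. To this accuracy, complexity is the largest value of $\frac12\ln\det(\mathrm{Id}+K)$, and it is also the largest FIA complexity among the model's restrictions. Crossovers of the kind noticed by Wu et al. (2010) thus measure the error of FIA, and removing them repairs the approximation. The results require no identifiability and allow arbitrarily unbalanced designs.

The constant $c$ has not been optimized, and the bounds do not settle differences of one or two units between small models. Proposition 5 shows that the Fisher information alone cannot do so across the whole class. Sharper constants for shallow trees remain a natural problem.

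## References

Batchelder, W. H., & Riefer, D. M. (1999). Theoretical and empirical review of multinomial process tree modeling. *Psychonomic Bulletin & Review, 6*, 57–86.

Berezniuk, O., Figalli, A., Ghigliazza, R., & Musaelian, K. (2020). A scale-dependent notion of effective dimension. arXiv:2001.10872.

Colding, T. H., & Minicozzi, W. P. (2011). *A Course in Minimal Surfaces*. American Mathematical Society.

Feder, M., Urbanke, R., & Fogel, Y. (2025). Information-theoretic framework for understanding modern machine-learning. arXiv:2506.07661.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Heck, D. W., Moshagen, M., & Erdfelder, E. (2014). Model selection by minimum description length: Lower-bound sample sizes for the Fisher information approximation. *Journal of Mathematical Psychology, 60*, 29–34.

Hu, X., & Batchelder, W. H. (1994). The statistical analysis of general processing tree models with the EM algorithm. *Psychometrika, 59*, 21–47.

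Karlin, S., & Shapley, L. S. (1953). Geometry of moment spaces. *Memoirs of the American Mathematical Society, 12*.

Kellen, D., & Klauer, K. C. (2020). Selecting amongst multinomial models: An apologia for normalized maximum likelihood. *Journal of Mathematical Psychology, 97*, 102367.

Klauer, K. C., Singmann, H., & Kellen, D. (2015). Parametric order constraints in multinomial processing tree models: An extension of Knapp and Batchelder (2004). *Journal of Mathematical Psychology, 64–65*, 1–7.

Knapp, B. R., & Batchelder, W. H. (2004). Representing parametric order constraints in multi-trial applications of multinomial processing tree models. *Journal of Mathematical Psychology, 48*, 215–229.

Lelong, P. (1957). Intégration sur un ensemble analytique complexe. *Bulletin de la Société Mathématique de France, 85*, 239–262.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

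Navarro, D. J. (2004). A note on the applied use of MDL approximations. *Neural Computation, 16*, 1763–1768.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Transactions on Information Theory, 42*, 40–47.

Seeger, M. W., Kakade, S. M., & Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory, 54*, 2376–2382.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission, 23*, 175–186.

Takeuchi, J., & Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

Wu, H., Myung, J. I., & Batchelder, W. H. (2010). On the minimum description length complexity of multinomial processing tree models. *Journal of Mathematical Psychology, 54*, 291–303.

Yomdin, Y., & Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.

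## Appendix: Five Lemmas

The first three lemmas are versions of standard facts: a Nikolskii inequality, the area formula combined with Bézout's theorem, and an entropy bound. Lemma 4 adapts the classical mean value inequality to a box. Lemma 5 bounds a complex volume by a real one, with no dependence on the dimension of the target space.

**Lemma 1.** *Let $P$ be a scalar or vector polynomial in $k\le S$ variables, of total degree at most $SD$. For every $z\in\mathbb C^k$ with $|z|_\infty\le1/D$,*

$$|P(z)|\preceq\int_{[-1,1]^k}|P(u)|\,du.$$

*Proof.* Expand $P$ in the products $\psi_a(u)=\prod_s\sqrt{2a_s+1}\,\ell_{a_s}(u_s)$ of Legendre polynomials, with $\sum_sa_s\le SD$. These are orthonormal for the uniform distribution on the cube. There are at most $\binom{SD+S}S\le\{e(D+1)\}^S$ of them.

On the cube, $|\ell_n|\le1$. The inequality of arithmetic and geometric means then gives $|\psi_a|\le(2D+1)^{S/2}$. Each coefficient of $P$ thus has norm at most $(2D+1)^{S/2}$ times the mean of $|P|$.

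Laplace's formula $\ell_n(w)=\pi^{-1}\int_0^\pi(w+\sqrt{w^2-1}\cos\phi)^n\,d\phi$ gives

$$|\ell_n(w)|\le\big(|w|+\sqrt{1+|w|^2}\big)^n\le e^{n|w|}.$$

Hence $|\psi_a(z)|\le(2D+1)^{S/2}e^S$. Summing the expansion proves the lemma. $\square$

**Lemma 2.** *Let $m:\mathbb R^k\to\mathbb R^k$ be polynomial of degree at most $D$. For every compact $U$ and measurable $w\ge0$,*

$$\int_Uw(m(u))\,|\det m'(u)|\,du\le D^k\int_{m(U)}w(y)\,dy.$$

*Proof.* A solution of $m(u)=y$ with $\det m'(u)\ne0$ is isolated among the complex solutions. By Bézout's theorem there are at most $D^k$ of these. Now apply the change of variables formula with multiplicities. $\square$

**Lemma 3.** *Let $m$ be a continuous map from a compact set $\Theta_0$ of parameter values into $\mathbb R^k$. Suppose that a statistic $Z$ satisfies $E_\theta|Z-m(\theta)|^2\le2k$ on $\Theta_0$. Then*

$$R\ge\ln\mathrm{Vol}\,m(\Theta_0)-\tfrac k2\ln(4\pi e).$$

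*Proof.* We may assume that the volume is positive. Draw $Y$ uniformly from $m(\Theta_0)$, choose $\theta$ measurably with $m(\theta)=Y$, and draw data $X$ from $P_\theta$. For every distribution $Q$, the mutual information between $Y$ and $X$ is at most $E\,\mathrm{KL}(P_\theta\|Q)$. It is therefore at most $R$. Writing $h$ for differential entropy, we obtain

$$R\ge h(Y)-h(Y\mid X)\ge\ln\mathrm{Vol}\,m(\Theta_0)-h(Y-Z).$$

The normal distribution maximizes entropy for a given second moment, so $h(Y-Z)\le\frac k2\ln(4\pi e)$. $\square$

In the last two lemmas, $F:\mathbb C^S\to\mathbb C^n$ is a polynomial map, $n$ is arbitrary, and $W=\det(\mathrm{Id}+F'^*F')$.

**Lemma 4.** *Let $f$ be a polynomial on $\mathbb C^S$, let $a\in\mathbb C^S$, and let $0<\rho\le1$. Put $B(a)=\{z:|z-a|_\infty<\rho,\ |F(z)-F(a)|^2<S\}$. Then*

$$|f(a)|\le\Big(\frac{16}{\pi\rho^2}\Big)^S\int_{B(a)}|f|\,W\,d\lambda.$$

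*Proof.* We use the following classical inequality. If $V$ is a closed complex submanifold of a complex Euclidean space, of complex dimension $S$ and containing $0$, and if $f$ is holomorphic on $V$, then

$$|f(0)|\le\frac{S!}{\pi^Sr^{2S}}\int_{V\cap\{|y|<r\}}|f|\,d\mathrm{Vol}. \tag{14}$$

This is the mean value inequality for nonnegative subharmonic functions on minimal submanifolds (Colding & Minicozzi, 2011, Chapter 1). It applies because complex submanifolds are minimal and $(|f|^2+\epsilon)^{1/2}$ is smooth and subharmonic on them for every $\epsilon>0$.

Put $\zeta=(z-a)/\rho$, and let $V$ be the image of the closed embedding

$$\Phi(z)=\big((\zeta_s^m)_{1\le s,m\le S},\ F(z)-F(a)\big).$$

The higher powers of $\zeta_s$ confine a Euclidean ball to a box. Indeed, let $\chi_s=\sum_{m=1}^S|\zeta_s|^{2m}$. If $|\Phi(z)|^2<S$, then $\sum_s\chi_s<S$, so every $|\zeta_s|<1$ and $z\in B(a)$.

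The volume element of $V$ is

$$\det\{\rho^{-2}\mathrm{diag}(w_s)+F'^*F'\}\,d\lambda,\qquad w_s=\sum_{m=1}^Sm^2|\zeta_s|^{2m-2}\ge1.$$

Expansion in principal minors bounds this determinant by $\rho^{-2S}W\prod_sw_s$. For $m\le S$, the coefficient of $t^{m-1}$ in $(1+t+\dots+t^S)^3$ is $m(m+1)/2$. Hence $w_s\le2(1+\chi_s)^3$. When $\sum_s\chi_s<S$, the inequality of arithmetic and geometric means gives $\prod_sw_s\le16^S$. Apply (14) with $r^2=S$, and use $S!\le S^S$. $\square$

**Lemma 5.** *Suppose that $F$ has real coefficients and degree at most $D$. Let $\Omega=\{z:|z|_\infty\le1/D,\ |\mathrm{Im}\,F(z)|^2\le S\}$. Then*

$$\int_\Omega W\,d\lambda\preceq\int_{[-1,1]^S}\sqrt{W(u)}\,du.$$

*Proof.* Let $\Phi(z)=(z,F(z))$, so that $W=\det(\Phi'^*\Phi')$ and $|\mathrm{Im}\,\Phi|^2\le2S$ on $\Omega$. Let $G$ be an $S\times(S+n)$ matrix of independent real $N(0,1/S)$ entries. Put $\Psi=G\Phi$ and $\Delta=\det\Psi'$.

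Distinct $S\times S$ minors of $G$ are orthogonal as random variables, and each has second moment $S!/S^S$. The Cauchy–Binet formula therefore gives $E|\Delta(z)|^2=(S!/S^S)W(z)$. In particular,

$$e^{-S}W(z)\le E|\Delta(z)|^2\le W(z). \tag{15}$$

Given the other rows of $G$, the determinant $\Delta(z)$ is a linear form in any one row. Centered jointly normal real variables satisfy $E(X^2Y^2)\le3EX^2\,EY^2$. Apply this to the real and imaginary parts of that form, and sum over the rows. For every real vector $y$ we obtain

$$E\big(|\Delta(z)|^2\,|Gy|^2\big)\le3|y|^2\,E|\Delta(z)|^2.$$

For $z\in\Omega$ take $y=\mathrm{Im}\,\Phi(z)$, so that $Gy=\mathrm{Im}\,\Psi(z)$. The event $|Gy|^2>12S$ then accounts for at most half of $E|\Delta(z)|^2$. By (15) and Fubini's theorem,

$$\int_\Omega W\,d\lambda\le2e^S\,E\int_{\Omega_G}|\Delta|^2\,d\lambda,\qquad \Omega_G=\{z:|z|_\infty\le1/D,\ |\mathrm{Im}\,\Psi(z)|^2\le12S\}. \tag{16}$$

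Now fix $G$. We bound the two factors of $|\Delta|^2$ separately. Since $\Delta$ has degree at most $SD$, Lemma 1 gives

$$\max_{\Omega_G}|\Delta|\preceq\int_{[-1,1]^S}|\Delta(u)|\,du. \tag{17}$$

For the other factor, write $z_s=\xi_s+i\omega_s$. The Cauchy–Riemann equations give

$$\frac{\partial\Psi}{\partial z_s}=\frac{\partial\,\mathrm{Im}\,\Psi}{\partial\omega_s}+i\,\frac{\partial\,\mathrm{Im}\,\Psi}{\partial\xi_s}.$$

Expanding $\Delta$ column by column bounds $|\Delta|$ by a sum of $2^S$ terms. Each term is the absolute Jacobian determinant of $\mathrm{Im}\,\Psi$ with respect to $S$ real variables, one from each pair $(\xi_s,\omega_s)$.

For one such term, fix the other $S$ real variables, which range within $[-1,1]^S$. The resulting map has degree at most $D$, and it sends the corresponding section of $\Omega_G$ into the ball of radius $\sqrt{12S}$ in $\mathbb R^S$. That ball has volume at most $(24\pi e)^{S/2}$. Lemma 2 and integration over the fixed variables give

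$$\int_{\Omega_G}|\Delta|\,d\lambda\le2^S\cdot2^S\cdot D^S(24\pi e)^{S/2}\preceq1. \tag{18}$$

Insert (17) and (18) into (16). Since $E|\Delta(u)|\le\sqrt{W(u)}$ by (15), the lemma follows. $\square$
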